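\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newenvironment{proof}{{\noindent\it\textbf{Proof}:} }{\hfill$\square$\par}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_k}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Long Linear Codes of Fixed Dimension on the Gaussian Channel via Duals of AFER-Optimal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear code is AFER-optimal if it has the largest minimum distance and, subject to this, the fewest minimum-weight codewords. The criterion comes from letting the signal-to-noise ratio grow at a fixed length. We ask which linear codes have the smallest exact maximum likelihood frame error rate when the length grows instead.

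Fix $q$ and the dimension $k\ge2$, and use simplex modulation (BPSK if $q=2$) on the Gaussian channel. We prove that, for all large $n$ and all $E_b/N_0$ up to a small constant times $n$, every best $[n,k]_q$ linear code consists of as many Simplex codes as possible, followed by the \emph{dual} of an AFER-optimal code. For $q=2$, these codes fail to be distance-optimal for all but $O(k^2)$ of the $2^k-1$ residue classes of lengths. In all the non-exceptional classes, AFER-optimal codes become the best ones only when $E_b/N_0$ is of order $n$. When the remaining coordinates can form an MDS code, we describe the best long codes at every signal-to-noise ratio.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} $[n,k,d]_q$ linear code $C$ is a subspace of $\F_q^n$ of dimension $k$ whose lightest nonzero words have Hamming weight $d$. The number $A_d(C)$ of these words is its \emph{error coefficient}. Suppose that a binary code is used on the additive white Gaussian noise (AWGN) channel with maximum likelihood (ML) decoding. Its frame error rate (FER) satisfies
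\begin{equation}\label{eq:afer}
P_e(C)\sim A_d(C)\,Q\Big(\sqrt{2dkE_b/(nN_0)}\Big)
\end{equation}
as the signal-to-noise ratio (SNR) $E_b/N_0$ tends to infinity, where $Q$ is the Gaussian tail function. For this reason a code that maximizes $d$ and then minimizes $A_d$ is called \emph{AFER-optimal}, for asymptotic FER \cite{AM}. Guan, Li, Luo, Ma and Wang \cite{Guan} gave iterative lower bounds on the error coefficients of Griesmer optimal codes. They also tabulated binary codes of dimension at most five in families of length $sv_k+r$, where $v_k=(q^k-1)/(q-1)$ and $s$ is unbounded.

Such families involve two limits, in the SNR and in $s$, and (\ref{eq:afer}) takes the limit in the SNR first. Call a code \emph{FER-optimal} at a given SNR if it minimizes the exact value of $P_e$ among all $[n,k]_q$ linear codes. \textbf{Which codes are FER-optimal when the SNR is fixed and the length is large, and at what SNR does the AFER criterion take over?}

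The closest earlier result is Mulgund's recent proof of the weak simplex conjecture \cite{Mul}, whose equality case was also obtained in \cite{Su}. It answers the question when $v_k$ divides $n$, since the replicated Simplex code is then a regular simplex. We know of no description of the optimal linear codes, for general $k$, at the other lengths. Exact optimality has been studied for four codewords on the binary symmetric channel \cite{DY}, and the optimal high-SNR constant has been studied for spherical codes \cite{Zl}. Other work minimizes functions of the distance distribution, such as the undetected error probability \cite{Kl,AB} or the union bound \cite{CZ}. At fixed $E_b/N_0$ the error in the union bound does not tend to zero, while the differences between the best long codes do. Hence these results do not decide our question.

\textbf{Our Contributions}

Fix $q$ and $k\ge2$, and let $n=sv_k+r$ with $0\le r<v_k$ and $s$ sufficiently large. We use simplex modulation, which is BPSK for $q=2$, and compare linear codes only.
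\begin{enumerate}
\item There is $\eta=\eta(q,k)>0$ such that, for $0<E_b/N_0\le\eta n$, every FER-optimal code is the juxtaposition of $s$ Simplex codes and the dual of an AFER-optimal $[r,r-k]_q$ code (Theorem \ref{thm:main}). For $r\le k$, the last part is read as $r$ independent columns. Thus the error coefficient governs long codes at every fixed SNR, but through a short code on the dual side.

\item For $q=2$ we refine this description (Corollary \ref{cor:binary}). We deduce that, in the same SNR range, FER-optimal codes can be distance-optimal for only $O(k^2)$ values of $r$, and this order is exact (Theorem \ref{thm:rare}). In contrast, every FER-optimal code is AFER-optimal once $E_b/N_0\ge(1+1/k)n\ln2$ (Theorem \ref{thm:high}).

\item If $r\le k$ or an $[r,k]_q$ MDS code exists, then at every SNR each FER-optimal code consists of $s$ Simplex codes and $r$ columns in general position. For $r\le k+1$, one code is therefore the unique optimum, up to equivalence, at all SNRs (Theorem \ref{thm:mds}).
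\end{enumerate}

The main step is to compare a minimal dependent set of columns with an independent set of the same size. Their effects on the exact FER differ, to leading order, by at least the integral of a square. The resulting dual criterion is known in other settings. It is weak minimum aberration in factorial design \cite{CH}, and it governs the leakage of code-based masking under strong noise \cite{Cheng}.

\textbf{Organization}

Section \ref{sec:pre} fixes the model and states the results that we quote. Section \ref{sec:main} proves the main theorem. Section \ref{sec:comp} compares FER-optimal and AFER-optimal codes. Section \ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}

Put $M=q^k$. Unless stated otherwise, $k\ge2$, and the positive constants $c,K$ and those implied by $O(\cdot)$ depend only on $q$ and $k$. We write $\varphi$ and $\Phi=1-Q$ for the standard normal density and distribution function.

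\subsection{Codes and multi-sets}

Let $\PP$ be the point set of $PG(k-1,q)$, with a representing vector chosen for each point. Dimensions of subspaces are vector space dimensions. A code without zero coordinates corresponds to the multi-set $m:\PP\to\mathbb N_0$ of the columns of a generator matrix. For any real function $a$ on $\PP$ and any $x\in\F_q^k$, put
\[
\Sigma(a)=\sum_u a_u,\qquad w_a(x)=\sum_{u:\,u\cdot x\ne0}a_u .
\]
Then $w_m(x)$ is the weight of the codeword of $x$. The constant function $\one$ gives the Simplex code, with $w_\one(x)=q^{k-1}$ for $x\neq0$. Double counting gives
\begin{equation}\label{eq:inv}
\sum_xw_a(x)=(q-1)q^{k-1}\Sigma(a),\qquad
\sum_{x:\,u\cdot x=0}w_a(x)=(q-1)q^{k-2}\big(\Sigma(a)-a_u\big).
\end{equation}
In particular, the linear map $a\mapsto w_a$ is injective.

For a set $R$ of points, let $D_R=\{y\in\F_q^R:\sum_u y_uu=0\}$. This is the dual of the code whose columns are the points of $R$.

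\begin{definition}
A set $R$ of $h$ points in an $l$-dimensional subspace $W$ is \emph{dual-optimal in $W$} if one of the following holds:
\begin{itemize}
\item $h\le l$ and $R$ is independent;
\item $h>l$, $R$ spans $W$, and $D_R$ is an AFER-optimal $[h,h-l]_q$ code.
\end{itemize}
\end{definition}

We need the following description of binary sets with the fewest lines. See also \cite{CH}.

\begin{lemma}[{\cite[Theorem 1.5 and its equality case]{SS}}]\label{lem:SS}
Let $r=2^k-2^l+h$ with $1\le l\le k$ and $0\le h<2^{l-1}$. Suppose that $R$ contains the fewest lines among all $r$-subsets of $PG(k-1,2)$. Then there is an $l$-dimensional subspace $W$ such that $R$ contains all points outside $W$ and $R\cap W$ contains no line.
\end{lemma}

\subsection{The frame error rate}

Messages are equiprobable. Each code symbol is sent as one of the $q$ vertices of a centered regular simplex, with energy $(k\log_2q)E_b/n$. After rescaling and adding an irrelevant coordinate, the symbol $b$ is received as $\sqrt\rho\,e_b+g$. Here the $e_b$ are the unit vectors of $\mathbb R^{\F_q}$, the vector $g$ is standard Gaussian, and
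\begin{equation}\label{eq:rho}
\rho=\frac{2qk\log_2q}{q-1}\cdot\frac{E_b}{nN_0}.
\end{equation}

An FER-optimal code has no zero coordinate. Indeed, if a zero column is replaced by a nonzero one, the old decoder can still be used, but it fails to be ML with positive probability.

For $a\in[0,\infty)^{\PP}$, let $P(a)$ be the ML error probability of recovering $x$ from
\[
Y_u=\sqrt{a_u}\,e_{u\cdot x}+g_u\qquad(u\in\PP),
\]
where the $g_u$ are independent standard Gaussian vectors. The sum of the outputs of equal columns is a sufficient statistic, so $P_e(C)=P(\rho m)$. The function $P$ is invariant under $GL_k(q)$. The decoder maximizes the metric $\sum_u\sqrt{a_u}\,Y_u(u\cdot x)$. With ties broken at random, its error probability is the same for all messages.

\begin{lemma}\label{lem:union}
Let $U(a)=\sum_{x\ne0}Q\big(\sqrt{w_a(x)/2}\big)$. Then $P(a)$ is at most $U(a)$ and at least each term of $U(a)$. If $0.99T\le w_a(x)\le1.01T$ for all $x\ne0$, then $P(a)\ge U(a)-M^2e^{-0.3T}$.
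\end{lemma}
\begin{proof}
Send $0$, and let $V_x$ be the metric of $x$ minus that of $0$. It is Gaussian with mean $-w_a(x)$ and variance $2w_a(x)$, which gives the first assertion. For distinct nonzero $x,y$, the sum $V_x+V_y$ has mean at most $-1.98T$ and variance $4w_a(x)+4w_a(y)-2w_a(x-y)\le6.1T$. Hence $\Pr(V_x\ge0,V_y\ge0)\le e^{-0.3T}$, and Bonferroni's inequality applies.
\end{proof}

\subsection{Gaussian maxima}

Put $P_\tau(\lambda)=P(q^{1-k}\tau^2\lambda)$ for $\tau>0$. Let $\bar g_u$ be the projection of $g_u$ orthogonal to the constants, and let $g_0$ be a further independent standard normal variable. Define
\[
X^\lambda_x=M^{-1/2}\Big(g_0+\sum_u\sqrt{q\lambda_u}\,\bar g_u(u\cdot x)\Big),\qquad
\sigma^2(\lambda)=\frac{1+(q-1)\Sigma(\lambda)}{M}.
\]
A direct calculation gives
\begin{equation}\label{eq:cov}
\operatorname{Cov}(X^\lambda_x,X^\lambda_y)=\sigma^2(\lambda)-q^{1-k}w_\lambda(x-y).
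\end{equation}
In particular, $X^\one$ has independent standard normal coordinates.

The probability of correct decoding is $1/M$ times the expectation, under pure noise, of the largest likelihood ratio $\exp\sum_u\big(\sqrt{a_u}\,g_u(u\cdot x)-a_u/2\big)$. We integrate out the constant parts of the $g_u$ and insert the independent variable $g_0$. This gives the classical formula
\begin{equation}\label{eq:max}
1-P_\tau(\lambda)=\frac1M\,e^{-\tau^2\sigma^2(\lambda)/2}\;\E\exp\big(\tau\max_xX^\lambda_x\big).
\end{equation}

\begin{theorem}[{\cite[Corollary 2.4]{Mul}; see also \cite{Su}}]\label{thm:wsc}
Let $\Gamma\ne I$ be an $M\times M$ correlation matrix such that $\Gamma-J/M$ is positive semidefinite, where $J$ is the all-one matrix. Let $X\sim N(0,\Gamma)$ and $Z\sim N(0,I)$. Then $\E\max X<\E\max Z$, and $\E e^{\tau\max X}<\E e^{\tau\max Z}$ for every $\tau>0$.
\end{theorem}

\section{FER-optimal linear codes of large length}\label{sec:main}

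In this section we expand the exact FER around the replicated Simplex code, uniformly in the SNR. Let $n=sv_k+r$ with $s\ge1$ and $0\le r<v_k$. Write the multi-set of $C$ as $m=s\one+\mu$. Then $\mu$ is integer valued, possibly with negative values, and $\Sigma(\mu)=r$. Put
\[
\tau^2=q^{k-1}s\rho,\qquad \varepsilon=\frac{1+\tau^2}{s}=\frac1s+q^{k-1}\rho,
\]
and define
\[
S(\tau)=\frac{\tau e^{-\tau^2/4}}{1+\tau^2},\qquad
F_\tau(\xi)=\frac{P_\tau\big(\one+\xi/(1+\tau^2)\big)-P_\tau(\one)}{S(\tau)} .
\]
Then
\begin{equation}\label{eq:PF}
P_e(C)=P_\tau(\one)+S(\tau)F_\tau(\varepsilon\mu).
\end{equation}
We must minimize $F_\tau(\varepsilon\mu)$ for small $\varepsilon$, with no restriction on $\tau\in(0,\infty)$.

\subsection{Uniform smoothness}

\begin{lemma}\label{lem:hol}
The functions $F_\tau$, $\tau>0$, extend to a uniformly bounded family of holomorphic functions on $\{\max_u|\xi_u|<1/4\}$. Hence their derivatives of any given order are bounded on $\{\max_u|\xi_u|\le1/8\}$, uniformly in $\tau$.
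\end{lemma}
\begin{proof}
Let all $a_u>0$, send $0$, and put $L_u=\sqrt{a_u}\,Y_u$. Up to a null set, an error occurs exactly on the cone
\[
\mathcal E=\Big\{L:\sum_uL_u(u\cdot x)>\sum_uL_u(0)\text{ for some }x\Big\},
\]
which does not depend on $a$. Thus $P(a)=\int_{\mathcal E}p_a$, where
\[
p_a(L)=p^0_a(L)\exp\sum_u\Big(L_u(0)-\frac{a_u}2\Big),\qquad
p^0_a(L)=\prod_u(2\pi a_u)^{-q/2}e^{-\|L_u\|^2/(2a_u)} .
\]
Put $\alpha=q^{1-k}\tau^2$, $\delta=1/(4+4\tau^2)$ and $\beta=\alpha(1+\delta)$. For complex $a_u$ with $|a_u/\alpha-1|\le\delta$, we have
\[
\operatorname{Re}(1/a_u)\ge1/\beta,\qquad |a_u|\ge3\beta/5,\qquad \beta-\operatorname{Re}a_u\le1/2 .
\]
Therefore $|p^0_a|\le Kp^0_{\beta\one}$ and $|p_a|\le Kp_{\beta\one}$, and the integrals of $p_a^0$ and $p_a$ over $\mathcal E$ are holomorphic in $a$.

\textbf{Case A:} $\tau\ge1$. Lemma \ref{lem:union} gives $|P(a)|\le KP(\beta\one)\le KMQ(\tau/\sqrt2)=O(S(\tau))$.

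\textbf{Case B:} $\tau\le1$. For real $a$, each message has the largest metric with the same probability under $p_a^0$. So $\int_{\mathcal E}p^0_a=1-1/M$, and this identity extends to complex $a$. Hence
\[
\Big|P(a)-1+\frac1M\Big|\le K\int\Big|e^{\sum_u(L_u(0)-a_u/2)}-1\Big|\,p^0_{\beta\one}(L)\,dL .
\]
Under $p^0_{\beta\one}$, the vector $L$ is $\sqrt\beta=O(\tau)$ times a standard Gaussian vector, and $|a_u|=O(\tau^2)$. The right side is therefore $O(\tau)=O(S(\tau))$.

In both cases $P(a)-P(\alpha\one)=O(S(\tau))$. Cauchy's estimates give the last assertion.
\end{proof}

\subsection{Codes far from the Simplex code}

\begin{lemma}\label{lem:far}
Let $\tau_i>0$, and let $\xi^i$ be real functions with $\lambda^i=\one+\xi^i/(1+\tau_i^2)\ge0$. If $\Sigma(\xi^i)\to0$ and $\limsup F_{\tau_i}(\xi^i)\le0$, then $\xi^i\to0$.
\end{lemma}
\begin{proof}
The hypotheses pass to subsequences, so it suffices to find one subsequence tending to $0$. We may assume that $\tau_i\to\tau\in[0,\infty]$.

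\textbf{Case A:} $\tau<\infty$. The $\lambda^i$ are bounded, so we may assume that $\lambda^i\to\lambda$. Then $\Sigma(\lambda)=v_k$ and $\sigma^2(\lambda)=1$. The function
\[
\Psi(t,\nu)=t^{-1}\Big(e^{-t^2\sigma^2(\nu)/2}\,\E e^{t\max X^\nu}-1\Big),\qquad \Psi(0,\nu)=\E\max X^\nu,
\]
is continuous for $t\ge0$ and $\nu\ge0$, by dominated convergence. By (\ref{eq:max}),
\[
MF_{\tau_i}(\xi^i)=(1+\tau_i^2)e^{\tau_i^2/4}\big(\Psi(\tau_i,\one)-\Psi(\tau_i,\lambda^i)\big).
\]
Hence $\Psi(\tau,\lambda)\ge\Psi(\tau,\one)$. The covariance $\Gamma$ of $X^\lambda$ is a correlation matrix, and $\Gamma-J/M$ is the covariance of $(X_x^\lambda-M^{-1/2}g_0)_x$. Theorem \ref{thm:wsc} forces $\Gamma=I$. By (\ref{eq:cov}) and (\ref{eq:inv}) we get $\lambda=\one$, so $\xi^i\to0$.

\textbf{Case B:} $\tau=\infty$. Put $\omega_\xi=q^{1-k}w_\xi$. Uniformly for bounded $y$,
\begin{equation}\label{eq:Qlim}
\frac1{S(\tau_i)}\,Q\bigg(\frac{\tau_i}{\sqrt2}\sqrt{1+\frac y{1+\tau_i^2}}\bigg)\longrightarrow\frac{e^{-y/4}}{\sqrt\pi}.
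\end{equation}
The terms of the union bound for $P_{\tau_i}(\lambda^i)$ have this form, with $y=\omega_{\xi^i}(x)$. By hypothesis $P_{\tau_i}(\lambda^i)=O(S(\tau_i))$. Lemma \ref{lem:union}, (\ref{eq:Qlim}) and the monotonicity of $Q$ show that the numbers $\omega_{\xi^i}(x)$ are bounded below. Their sum over $x$ tends to $0$ by (\ref{eq:inv}), so they are bounded.

We may thus assume that $\xi^i\to\xi$, where $\sum_x\omega_\xi(x)=0$. Lemma \ref{lem:union} with $T=\tau_i^2$ now gives
\[
\lim F_{\tau_i}(\xi^i)=\frac1{\sqrt\pi}\sum_{x\ne0}\big(e^{-\omega_\xi(x)/4}-1\big).
\]
By strict convexity, this is positive unless $\omega_\xi=0$. Hence $\xi=0$.
\end{proof}

\subsection{The cost of a dependent set of columns}

A tuple of points $(u_1,\dots,u_j)$ is a \emph{circuit} if it is dependent and its proper subtuples are independent. For $j=2$ this means $u_1=u_2$. Let $2\le j\le k$. The group $GL_k(q)$ is transitive on circuits of size $j$, and also on independent tuples $(u'_1,\dots,u'_j)$. Thus
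\[
\kappa_j(\tau)=\partial_{u_1}\cdots\partial_{u_j}F_\tau(0)-\partial_{u'_1}\cdots\partial_{u'_j}F_\tau(0)
\]
does not depend on the two tuples. Here $\partial_u=\partial/\partial\xi_u$.

\begin{proposition}\label{prop:kappa}
Let $\psi=\ln\Phi$. For $2\le j\le k$ and every $\tau>0$,
\begin{equation}\label{eq:kappa}
\kappa_j(\tau)\ \ge\ \frac{(q-1)\,e^{-\tau^2/4}}{2M^{j-1}(1+\tau^2)^{j-1}}\int_{-\infty}^\infty e^{\tau t}\,\Phi(t)^M\,\psi^{(j)}(t)^2\,dt\ \ge\ c,
\end{equation}
where $c>0$ does not depend on $\tau$.
\end{proposition}
\begin{proof}
Write $\one_u$ for the indicator of $u$. The difference $P_\tau(\one+\sum_i\theta_i\one_{u_i})-P_\tau(\one+\sum_i\theta_i\one_{u'_i})$ vanishes whenever some $\theta_i=0$, by invariance. So for $\lambda=\one+\theta\sum_i\one_{u_i}$ and $\lambda'=\one+\theta\sum_i\one_{u'_i}$,
\begin{equation}\label{eq:lim}
(1+\tau^2)^jS(\tau)\kappa_j(\tau)=\lim_{\theta\downarrow0}\theta^{-j}\big(P_\tau(\lambda)-P_\tau(\lambda')\big).
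\end{equation}
Let $G$ and $G'$ be the distribution functions of $\max X^\lambda$ and $\max X^{\lambda'}$. Since $\sigma^2(\lambda)=\sigma^2(\lambda')$, formula (\ref{eq:max}) gives
\begin{equation}\label{eq:GG}
P_\tau(\lambda)-P_\tau(\lambda')=\frac\tau Me^{-\tau^2\sigma^2(\lambda)/2}\int e^{\tau t}\big(G(t)-G'(t)\big)\,dt .
\end{equation}

Rescale the representatives so that $u_1+\dots+u_j=0$, and put $y=\sqrt{q\theta/M}$. By (\ref{eq:cov}), $X^\lambda$ has the law of $\big(Z_x+y\sum_i\bar g_i(u_i\cdot x)\big)_x$. Here $Z$ is standard Gaussian, the $\bar g_i$ are copies of $\bar g_u$, and all are independent. The same holds for $X^{\lambda'}$ with the $u'_i$. For $b\in\F_q$, define
\[
H_b=\frac M{q^{j-1}}\sum_{b_1+\dots+b_j=b}\psi\Big(t-y\sum_i\bar g_i(b_i)\Big),\qquad H=\frac1q\sum_bH_b .
\]
As $x$ varies, $(u_i\cdot x)_i$ is uniform on the hyperplane $\sum b_i=0$, while $(u'_i\cdot x)_i$ is uniform on $\F_q^j$. Conditioning on the $\bar g_i$ gives $G(t)=\E e^{H_0}$ and $G'(t)=\E e^H$. Shifting the argument of $\bar g_1$ preserves its law, so $G(t)=\E e^{H_b}$ for every $b$. Therefore
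\begin{equation}\label{eq:pos}
G(t)-G'(t)=\E\Big[\frac{e^H}q\sum_b\big(e^{H_b-H}-1-(H_b-H)\big)\Big],
\end{equation}
and the expression in brackets is nonnegative.

Fix $t$ and the $\bar g_i$, and expand in $y$. On each hyperplane $\sum b_i=b$, any $j-1$ coordinates are independent and uniform. A monomial that omits some $\bar g_i$ thus contributes equally to $H_b$ and to $H$. The product $\prod_i\bar g_i(b_i)$ has mean zero on $\F_q^j$. Hence
\[
H_b-H=M(-y)^j\psi^{(j)}(t)\,T_b+o(y^j),\qquad
T_b=q^{1-j}\sum_{b_1+\dots+b_j=b}\ \prod_i\bar g_i(b_i).
\]
For an additive character $\chi\ne1$, the coefficient $\hat g_i(\chi)=q^{-1}\sum_b\bar g_i(b)\overline{\chi(b)}$ satisfies $\E|\hat g_i(\chi)|^2=1/q$. Since $T_b=\sum_{\chi\ne1}\chi(b)\prod_i\hat g_i(\chi)$, Parseval's identity gives $\E\,q^{-1}\sum_bT_b^2=(q-1)q^{-j}$. Also $e^H\to\Phi(t)^M$. Fatou's lemma, applied to (\ref{eq:pos}), yields
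\[
\liminf_{\theta\downarrow0}\theta^{-j}\big(G(t)-G'(t)\big)\ge\tfrac12(q-1)M^{2-j}\Phi(t)^M\psi^{(j)}(t)^2 .
\]
Applying Fatou's lemma again in (\ref{eq:GG}), and using (\ref{eq:lim}), we obtain the first inequality in (\ref{eq:kappa}).

For the second, repeated differentiation of $\psi'=\varphi/\Phi$ shows that $|\psi^{(j)}(t)|\sim t^{j-1}\varphi(t)$ as $t\to\infty$. Choose $t_0\ge1$ such that $\Phi(t)^M\psi^{(j)}(t)^2\ge t^{2j-2}e^{-t^2}/10$ for $t\ge t_0$. On the interval $[\tau/2+t_0,\tau/2+t_0+1]$ we have $t^2\ge(1+\tau^2)/4$ and $e^{\tau t-t^2}\ge e^{\tau^2/4-(t_0+1)^2}$. Integration over this interval gives the claim.
\end{proof}

For a set $R$ of points, let $N_j(R)$ be its number of dependent $j$-subsets. If any $j-1$ points of $R$ are independent, then $A_j(D_R)=(q-1)N_j(R)$.

\begin{proposition}\label{prop:diff}
Let $W$ be an $l$-dimensional subspace, let $V=\PP\setminus W$, and let $3\le j\le l$. Let $R,R'\subseteq W$ be sets of the same size with no dependent subset of fewer than $j$ points. Then, uniformly in $\tau$ as $\varepsilon\to0$,
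\[
F_\tau(\varepsilon\one_{V\cup R})-F_\tau(\varepsilon\one_{V\cup R'})=\kappa_j(\tau)\big(N_j(R)-N_j(R')\big)\varepsilon^j+O(\varepsilon^{j+1}).
\]
\end{proposition}
\begin{proof}
For a set $I$ of points of $W$, put $\Delta(I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}F_\tau(\varepsilon\one_{V\cup I'})$. Then $F_\tau(\varepsilon\one_{V\cup R})=\sum_{I\subseteq R}\Delta(I)$. Since $\Delta(I)$ is an iterated difference, Lemma \ref{lem:hol} gives
\[
\Delta(I)=\varepsilon^{|I|}\Big(\prod_{u\in I}\partial_u\Big)F_\tau(0)+O(\varepsilon^{|I|+1}).
\]
The stabilizer of $W$ preserves $V$ and is transitive on the independent subsets of $W$ of each size. So the terms with $|I|<j$ cancel exactly between $R$ and $R'$. Those with $|I|>j$ are $O(\varepsilon^{j+1})$, and those with $|I|=j$ give the main term.
\end{proof}

\subsection{The structure theorem}

We now combine these estimates. By (\ref{eq:rho}), the condition $\rho\le\rho_0$ below has the form $E_b/N_0\le\eta n$. It holds for any fixed SNR once $n$ is large.

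\begin{theorem}\label{thm:main}
For every $q$ and $k\ge2$ there are $s_0\ge k$ and $\rho_0>0$ with the following property. Let $n=sv_k+r$ with $s\ge s_0$ and $0\le r<v_k$, and let $0<\rho\le\rho_0$. Then every FER-optimal $[n,k]_q$ linear code has multi-set $s\one+\one_R$, where $R$ is a set of $r$ points that is dual-optimal in $\F_q^k$.

Moreover, if $R$ contains all points outside a subspace $W$, then $R\cap W$ is dual-optimal in $W$.
\end{theorem}
\begin{proof}
It suffices to prove the assertions for all sufficiently small $\varepsilon$, uniformly in $\tau$. Let $s\one+\mu$ be FER-optimal, and let $\mu^*$ be the indicator of any $r$-set. By (\ref{eq:PF}) and Lemma \ref{lem:hol},
\[
F_\tau(\varepsilon\mu)\le F_\tau(\varepsilon\mu^*)=O(\varepsilon).
\]
Also $\Sigma(\varepsilon\mu)=\varepsilon r$. Given a small $\delta>0$, Lemma \ref{lem:far} therefore shows that the Euclidean norms $\|\varepsilon\mu\|$ and $\|\varepsilon\mu^*\|$ are at most $\delta$ for all small $\varepsilon$.

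\textbf{Step 1: $\mu$ is the indicator of a set.} Since $GL_k(q)$ is doubly transitive on $\PP$, Taylor's formula has the form
\[
F_\tau(\xi)=b_1(\tau)\Sigma(\xi)+b_2(\tau)\Sigma(\xi)^2+\tfrac12\kappa_2(\tau)\|\xi\|^2+O(\|\xi\|^3).
\]
Comparing $\mu$ with $\mu^*$, we get
\[
\tfrac12\kappa_2(\tau)\big(\|\mu\|^2-r\big)\le K\delta\big(\|\mu\|^2+r\big).
\]
Suppose that some $\mu_u\notin\{0,1\}$. Then $\|\mu\|^2-r=\sum_u\mu_u(\mu_u-1)\ge2$, and so $\|\mu\|^2+r\le(r+1)(\|\mu\|^2-r)$. This gives $\kappa_2(\tau)\le2Kv_k\delta$, which contradicts Proposition \ref{prop:kappa} if $\delta$ was chosen small enough. Hence $\mu=\one_R$ for an $r$-set $R$.

\textbf{Step 2: the set is dual-optimal.} Let $W$ be as in the statement; the choice $W=\F_q^k$ is always allowed. Put $l=\dim W$, $R_0=R\cap W$ and $h=|R_0|$. We may replace $R_0$ by any $h$-subset $R^*$ of $W$. For small $\varepsilon$, Propositions \ref{prop:kappa} and \ref{prop:diff} show that
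\begin{equation}\label{eq:N}
N_j(R_0)\le N_j(R^*)
\end{equation}
whenever $3\le j\le l$ and neither set has a dependent subset of fewer than $j$ points.

If $h\le l$, take $R^*$ independent. A smallest dependent subset of $R_0$ would contradict (\ref{eq:N}), so $R_0$ is independent.

Let $h>l$, and let $D^*$ be an AFER-optimal $[h,h-l,d^*]_q$ code. The space $W$ has a spanning set of $h$ distinct points, so $d^*\ge3$. Hence $D^*$ is equivalent to $D_{R^*}$ for some $h$-subset $R^*$ of $W$. Put $D=D_{R_0}$ and $j=\min(d(D),d^*)$, so that $3\le j\le l+1$.

If $j=l+1$, then $R_0$ spans $W$, and both codes are MDS with error coefficient $(q-1)\binom h{l+1}$. So $D$ is AFER-optimal.

If $j\le l$, then (\ref{eq:N}) gives $d(D)\ge d^*$ and $A_{d^*}(D)\le A_{d^*}(D^*)$. Suppose that $\dim D>h-l$. Then an $(h-l)$-dimensional subcode that avoids one minimum-weight word of $D$ has either distance greater than $d^*$, or distance $d^*$ and a smaller error coefficient than $D^*$. This is impossible. So $\dim D=h-l$, and $D$ is AFER-optimal.
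\end{proof}

For binary codes, the theorem reduces the problem to AFER-optimal codes of distance at least four.

\begin{corollary}\label{cor:binary}
Let $q=2$, and let $s_0$ and $\rho_0$ be as in the proof of Theorem \ref{thm:main}. Write $r=2^k-2^l+h$ with $1\le l\le k$ and $0\le h<2^{l-1}$. For $s\ge s_0$ and $0<\rho\le\rho_0$, every FER-optimal code has multi-set
\[
(s+1)\one-\one_W+\one_{R_0},
\]
where $\dim W=l$, and $R_0$ is a set of $h$ points that contains no line and is dual-optimal in $W$. If $h\le l+1$, this determines the code up to equivalence.
\end{corollary}
\begin{proof}
By (\ref{eq:N}) for the whole space and $j=3$, the set $R$ has the fewest lines among all $r$-sets. For $k=2$ this is trivial. Apply Lemma \ref{lem:SS} and then Theorem \ref{thm:main}. If $h\le l+1$, then $R_0$ is independent or is a circuit of size $l+1$, so it is unique up to $GL(W)$.
\end{proof}

\begin{example}
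Let $q=2$, $k=5$ and $n=31s+8$. The AFER-optimal codes have distance $16s+3$, and an AFER-optimal $[8,3]_2$ code has $d=4$ and $A_4=3$ \cite{Guan}. In the range of Theorem \ref{thm:main}, an FER-optimal code consists of $s$ Simplex codes and the dual of such an $[8,3]_2$ code. The Hamming bound excludes an $[8,5,3]_2$ code, so the distance is at most $16s+2$. Thus, at any fixed SNR and for all large $s$, every distance-optimal $[31s+8,5]_2$ code is beaten by a code of smaller distance.
\end{example}

\section{Comparison with AFER-optimal linear codes}\label{sec:comp}

We first show that the preceding example is typical. We then turn to the range $\rho\ge\rho_0$.

\subsection{Binary FER-optimal codes are rarely distance-optimal}

For a set $R$ of nonzero vectors in $\F_2^l$, put $f_R(y)=\sum_{u\in R}(-1)^{u\cdot y}$. The next lemma uses two known ideas. Part (1) is the Cayley graph case of the cube root bound on the second eigenvalue of a regular graph \cite{Ba,RST}. Part (2) is the usual moment bound for small-bias sets. We include the short proofs.

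\begin{lemma}\label{lem:bias}
Let $|R|=h<2^{l-1}$, and suppose that $f_R(y)\le l$ for all $y\ne0$.

(1) We have $\min(h,2^{l-1}-h)\le16l^3$.

(2) If $h\le16l^3$, then $h\le K_1l$ for an absolute constant $K_1$.
\end{lemma}
\begin{proof}
Put $L=2^l$ and $f=f_R$.

(1) For $y\ne0$, orthogonality gives $\sum_{y'}(l-f(y'))(l-f(y+y'))=L(l^2+f(y))$. All terms with $y'\notin\{0,y\}$ are nonnegative. Hence $L(l^2+f(y))\ge-2h(l-f(y))$, and so $f(y)\ge-B$ with $B=2l^2/(1-2h/L)$.

Now sum $(l-f(y))(f(y)+B)\ge0$ over $y\ne0$. Since $\sum_{y\ne0}f(y)=-h$ and $\sum_{y\ne0}f(y)^2=h(L-h)$, we get
\[
hL/2\le h(L-h)\le Bh+lBL\le2lBL .
\]
Thus $h(1-2h/L)\le8l^3$. The cases $h\le L/4$ and $h>L/4$ give (1).

(2) We may assume that $l$ is large and $h\ge2l$. Let $i$ be the largest integer with $(h/l)^{2i+1}\le2^l$. Then $1\le i\le h/2$ and $5i\ge2i+3>l/\log_2(h/l)$.

For uniform $y$, the moment $\E f^p$ counts the $p$-tuples from $R$ with sum zero. Hence $\E f^{2i+1}\ge0$ and $\E f^{2i}\ge\binom hi(i!)^2\ge(hi/6)^i$. It follows that
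\[
\tfrac12(hi/6)^{i+1/2}\le\tfrac12\E|f|^{2i+1}\le\E\max(f,0)^{2i+1}\le l^{2i+1}+2^{-l}h^{2i+1}\le2l^{2i+1}.
\]
So $hi\le16l^2$, and $h/l\le80\log_2(h/l)$. This bounds $h/l$.
\end{proof}

\begin{theorem}\label{thm:rare}
Let $q=2$. There is an absolute constant $K_0$, and for each $k\ge2$ a set of at most $K_0k^2$ residues $r$, such that the following holds for every other $r$. In the range of Corollary \ref{cor:binary}, no FER-optimal code is distance-optimal. Any such exceptional set has at least $k(k+1)/2$ elements.
\end{theorem}
\begin{proof}
Let $C$ be as in Corollary \ref{cor:binary}, and identify $W$ with $\F_2^l$. If a message restricts to a nonzero functional $y$ on $W$, its weight $w$ satisfies $n-2w=f_{R_0}(y)-s$.

By induction on $l$, every integer in $[0,2^l-1]$ is a sum of at most $l$ numbers $2^i-1$ with $1\le i\le l$. Write $2^l-1-h$ in this way, and remove subspaces of these sizes from $(s+1)\one$, as in \cite{SoSt}. This is possible because $s\ge k$. Each removal raises $n-2w$ by at most one, so the resulting $[n,k,d']_2$ code has $n-2d'\le l-s-1$. Consequently, if $C$ is distance-optimal, then $f_{R_0}(y)\le l$ for all $y\ne0$.

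Let $l$ exceed a suitable absolute constant. By Lemma \ref{lem:bias}, either $h\le K_1l$ or $h\ge2^{l-1}-16l^3>5\cdot2^{l-4}$. A set without lines and with more than $5\cdot2^{l-4}$ points lies in the complement of a hyperplane \cite{DT}. So in the second case $R_0\subseteq\{u:u\cdot y_0=1\}$ for some $y_0$. Let $R_1$ be the complement of $R_0$ in this set. Then $f_{R_1}(y_0)\le0$, and $f_{R_1}(y)=f_{R_0}(y+y_0)\le l$ for $y\notin\{0,y_0\}$. Lemma \ref{lem:bias}(2) gives $2^{l-1}-h\le K_1l$.

Thus each large $l$ allows at most $2K_1l+2$ values of $h$, and the small $l$ allow boundedly many. Summing over $l\le k$ proves the first assertion.

Finally, let $h<l$. The multi-set $(s+1)\one-\one_W$ gives a code of distance $d=(s+1)2^{k-1}-2^{l-1}$ that meets the Griesmer bound $\sum_{i<k}\lceil d/2^i\rceil$. Since $2^{l-1}\mid d$, the bound for $d+1$ is larger by at least $l$. So $C$ is distance-optimal. There are $k(k+1)/2$ such pairs $(l,h)$.
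\end{proof}

\subsection{The range in which the AFER criterion is correct}

Put $Q_w=Q(\sqrt{\rho w/2})$ and $d_0=sq^{k-1}$. Craig's formula \cite{Cr} states that
\begin{equation}\label{eq:craig}
Q_w=\frac1\pi\int_0^{\pi/2}z(\vartheta)^w\,d\vartheta,\qquad z(\vartheta)=e^{-\rho/(4\sin^2\vartheta)}.
\end{equation}
In particular, $Q_{w+i}\le e^{-\rho i/4}Q_w$ for $i\ge0$.

\begin{lemma}\label{lem:high}
There is an integer $K_2$ with the following property. Let $\rho\ge\rho_0$, and let the code $C$ with multi-set $s\one+\mu$ be FER-optimal or have distance at least $d_0$. Then $|w_\mu(x)|\le K_2$ for all $x$. Moreover, uniformly in $\rho\ge\rho_0$ as $s\to\infty$,
\[
P_e(C)=\sum_{x\ne0}Q_{d_0+w_\mu(x)}+o(Q_{d_0+K_2}).
\]
\end{lemma}
\begin{proof}
Codes of distance at least $d_0$ exist. By Lemma \ref{lem:union}, an FER-optimal code therefore has $Q_{d(C)}\le MQ_{d_0}$, whence $d(C)\ge d_0-4\rho_0^{-1}\ln M$. So the numbers $w_\mu(x)$ are bounded below, and their sum is bounded by (\ref{eq:inv}). This gives $K_2$.

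For large $s$, Lemma \ref{lem:union} applies with $T=\rho d_0\ge\rho_0d_0$, and $Q_{d_0+K_2}\ge e^{-0.26T}$. The error term $M^2e^{-0.3T}$ is thus $o(Q_{d_0+K_2})$.
\end{proof}

\begin{theorem}\label{thm:high}
Fix $q$ and $k\ge2$. If $n$ is large and $\rho\ge4\ln(2q^k)$, then every FER-optimal $[n,k]_q$ linear code is AFER-optimal. For $q=2$, the condition on $\rho$ reads $E_b/N_0\ge(1+1/k)\,n\ln2$.
\end{theorem}
\begin{proof}
We may assume that $\rho_0\le1$. Let $C^*$ be AFER-optimal with distance $d$, and let $C$ be FER-optimal. Since $Q_{w+1}\le Q_w/(2M)$, the union bound gives
\[
P_e(C)\le P_e(C^*)\le\big(A_d(C^*)+\tfrac12\big)Q_d<Q_{d-1}.
\]
Hence $d(C)=d$. Lemma \ref{lem:high} gives $P_e(C)\ge(A_d(C)-o(1))Q_d$, so $A_d(C)\le A_d(C^*)$.
\end{proof}

For the non-exceptional residues, Theorems \ref{thm:rare} and \ref{thm:high} show that the SNR at which binary AFER-optimal codes become FER-optimal has exact order $n$.

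\subsection{Codes that are optimal at every SNR}

Say that $r$ points are \emph{in general position} if any $\min(r,k)$ of them are independent. Such points exist if and only if $r\le k$ or there is an $[r,k]_q$ MDS code. For an integer-valued function $\mu$ on $\PP$ and $0<z<1$, put
\[
B_\mu(z)=\sum_{x\in\F_q^k}z^{w_\mu(x)},\qquad B_{k,r}(z)=\E\,q^{\max(k-N,0)},
\]
where $N$ is binomial with $\max(r,0)$ trials and success probability $1-z$.

For $\mu\ge0$, the next lemma is the known extremal property of MDS codes (see \cite{AB}). We need it for signed $\mu$, and use the deletion and contraction identity for weight enumerators \cite{Gr}.

\begin{lemma}\label{lem:dc}
Let $k\ge0$, and let $\mu$ be integer valued with $\Sigma(\mu)=r$. Then $B_\mu(z)\ge B_{k,r}(z)$. For $r\ge0$, equality holds at a given $z\in(0,1)$ if and only if $\mu\ge0$ and its $r$ points are in general position.
\end{lemma}
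\begin{proof}
If $r\le0$, the mean of $w_\mu$ is at most $0$, and Jensen's inequality gives $B_\mu\ge q^k$. For $r=0$, equality forces $w_\mu=0$ and so $\mu=0$.

For $r\ge1$ we use induction on $r$, for all $k$ at once. Choose $u$ with $\mu_u\ge1$. Let $\mu'$ be the projection from $u$ of the rest of $\mu$, so that $w_{\mu'}$ is the restriction of $w_\mu$ to $u^\perp$. Then $\Sigma(\mu')=r-\mu_u\le r-1$. Since $B_{k-1,r}$ is nonincreasing in $r$,
\[
B_\mu=zB_{\mu-\one_u}+(1-z)B_{\mu'}\ge zB_{k,r-1}+(1-z)B_{k-1,r-1}=B_{k,r}.
\]
Equality for $\mu$ forces equality for $\mu-\one_u$, and hence $\mu\ge0$.

For $\mu\ge0$, form $I$ by keeping each of the $r$ points independently with probability $1-z$. Then $B_\mu(z)=\E\,q^{k-\operatorname{rank}I}$. This equals $B_{k,r}(z)$ exactly when $\operatorname{rank}I=\min(|I|,k)$ for all $I$.
\end{proof}

\begin{theorem}\label{thm:mds}
Fix $q$, $k\ge2$ and $0\le r<v_k$. Suppose that $r\le k$ or that an $[r,k]_q$ MDS code exists. There is $s_1$ such that, for all $s\ge s_1$ and all $E_b/N_0>0$, every FER-optimal $[sv_k+r,k]_q$ linear code has multi-set $s\one+\one_R$ with $R$ in general position. If $r\le k+1$, this code is unique up to equivalence and is FER-optimal at every SNR.
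\end{theorem}
\begin{proof}
Under the hypothesis, a dual-optimal $r$-set is in general position. So Theorem \ref{thm:main} covers $\rho\le\rho_0$.

Let $\rho\ge\rho_0$, and let $\mu^*$ be the indicator of an $r$-set in general position. Suppose that $s\one+\mu$ is FER-optimal and that $\mu$ is not of this form. Lemma \ref{lem:high} and (\ref{eq:inv}) confine $\mu$ to a finite set independent of $s$ and $\rho$.

The function $z^{-K_2}(B_\mu(z)-B_{\mu^*}(z))$ is a polynomial in $1/z$, and it is positive on $(0,1)$ by Lemma \ref{lem:dc}. It is therefore at least some $c>0$ on $(0,e^{-\rho_0/4}]$. By (\ref{eq:craig}),
\[
\sum_{x\ne0}\big(Q_{d_0+w_\mu(x)}-Q_{d_0+w_{\mu^*}(x)}\big)\ge c\,Q_{d_0+K_2}.
\]
For large $s$, Lemma \ref{lem:high} shows that $s\one+\mu^*$ has the smaller FER, a contradiction.

For $r\le k+1$, all $r$-sets in general position are projectively equivalent, which gives the last assertion.
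\end{proof}

\section{Conclusion}\label{sec:end}

For fixed dimension and large length, the error coefficient governs the exact FER in two ways. When $E_b/N_0$ exceeds a sufficiently large multiple of $n$, the best linear code is itself AFER-optimal. Below a sufficiently small multiple of $n$, it is a replicated Simplex code together with the dual of an AFER-optimal code. For binary codes the two requirements are incompatible for all but $O(k^2)$ residues of $n$.

Three questions remain open.
\begin{itemize}
\item The constants $s_0$ and $\rho_0$ come from a compactness argument and are not explicit. How do they depend on $k$?
\item Theorem \ref{thm:main} does not always choose between inequivalent AFER-optimal duals. Can the best choice depend on the SNR within its range?
\item For which residues, beyond $r\le k+1$, is a single long code FER-optimal at every SNR? For $q=2$, Theorems \ref{thm:rare} and \ref{thm:high} leave at most $O(k^2)$ candidates.
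\end{itemize}

\end{document}
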